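# Sensitivity Analysis of Fractional Assignment Problems Is Conditionally as Hard as Solving Them Again

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an assignment problem on a bipartite graph with $n+n$ vertices and $m$ edges is given in advance, and that one weight is changed afterwards. For a linear objective, the new optimum can be read from a precomputed table. We show that the *fractional assignment problem*, which minimizes $(\sum c_{ij})/(\sum d_{ij})$, behaves differently. Under the Strong Exponential Time Hypothesis (SETH), no preprocessing in time polynomial in $n$ allows the new optimal ratio to be found in $O(m^{1-\varepsilon})$ time. This holds for graphs with $m\le 2n$ and polynomially bounded weights, where the degree of the bound depends on $\varepsilon$ and on the preprocessing exponent. Solving such an instance from the beginning takes only $m^{1+o(1)}$ time.

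Under the same hypothesis we determine how much preprocessing makes fast queries possible. Up to factors polynomial in $n$, it is essentially $D$ for exact answers, where $D$ bounds the $d_{ij}$. For positive weights and relative error $\eta$, it is essentially $\eta^{-1/2}$. It also follows that one fresh solution per breakpoint is an essentially optimal way to solve the parametric assignment problem on sparse graphs.

**Key Words.** Fractional Programming, Assignment Problems, Sensitivity Analysis, Parametric Programming, Conditional Lower Bounds.

## 1 Introduction

A recurring lesson of fractional combinatorial optimization is that minimizing a ratio costs little more than minimizing a linear function [6, 7, 15]. Shigeno, Saruwatari and Matsui [20] gave a sharp instance of this for assignments. They carry an approximate solution from one parameter value to the next, and lose only a logarithmic factor against the linear algorithm on which they build. In this paper we ask whether ratio objectives remain this cheap when the data change, and how much can be gained by carrying information between parameter values.

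Let $G=(I,J,E)$ be a bipartite graph with $|I|=|J|=n$ and $|E|=m$ that has an *assignment*, that is, a perfect matching. Each edge $e$ has integer weights with $|c_e|\le C$ and $1\le d_e<D$. The fractional assignment problem is

$$
(\mathbf{FAP}):\quad \text{minimize}\quad \frac{c(X)}{d(X)}=\frac{\sum_{e\in X}c_e}{\sum_{e\in X}d_e}\quad\text{over all assignments } X .
$$

A *sensitivity oracle* first preprocesses the instance. A query then consists of an edge $e$ and an integer $c'$ with $|c'|\le C$. The answer is the optimal ratio of the original instance with $c_e$ replaced by $c'$. An *$\eta$-oracle* handles only positive weights, including $c'$, and may overestimate the answer by a factor of at most $1+\eta$. The notation $\tilde O$ hides factors polynomial in $\log(nCD)$ and, where relevant, in $\log(1/\eta)$.

If all $d_e$ equal 1, an oracle is immediate. For each edge, store the best cost of an assignment that contains it and of one that avoids it. For general $d$ there are two obvious methods. We can solve every query anew, in $m^{1+o(1)}$ time for polynomially bounded weights. Or we can tabulate all possible answers in $\tilde O(n^{O(1)}D)$ time. Our main result is that, under SETH, nothing useful lies between them.

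SETH [13, 14] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be decided in $O(2^{(1-\delta)N})$ time, even with randomization. Assuming it, Theorem 6 excludes the last column of the following table for all constants $K$ and $\varepsilon>0$, already on graphs with $m\le2n$. The middle column is for polynomially bounded weights.

| Task | Achievable | Impossible under SETH |
|---|---|---|
| Exact oracle | preprocessing $\tilde O(n^{O(1)}D)$, query $\tilde O(1)$ | preprocessing $\tilde O(n^KD^{1-\varepsilon})$, query $\tilde O(m^{1-\varepsilon})$ |
| $\eta$-oracle | preprocessing $\tilde O(n^{O(1)}\eta^{-1/2})$, query $\tilde O(1)$ | preprocessing $\tilde O(n^K\eta^{-1/2+\varepsilon})$, query $\tilde O(m^{1-\varepsilon})$ |
| All $B$ breakpoints of the parametric problem | $(B+1)\,m^{1+o(1)}$ | $\tilde O(n^K+Bm^{1-\varepsilon})$ |
| For each edge at a given vertex, the best ratio of an assignment containing it | $m^{2+o(1)}$ | $\tilde O(m^{2-\varepsilon})$ |

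The linear version of the last task needs only one optimal assignment and one shortest path computation, and so takes $m^{1+o(1)}$ time.

Two further theorems concern oracles that spend more on preprocessing. A deterministic oracle with polynomial *space*, unlimited preprocessing time and $\tilde O(m^{1-\varepsilon})$ query time would refute SETH for algorithms with advice (Theorem 7). A deterministic oracle with that query time and $n^{o(\log n)}$ preprocessing would imply $\mathrm{NEXP}\not\subseteq\mathrm{NC}^1$ (Theorem 8). These two theorems use weights of $O(\log^2 n)$ bits. All our lower bounds are conditional, and we do not claim an $n^{2-o(1)}$ query bound for dense graphs.

Section 2 reviews the parametric approach and establishes the middle column of the table. Section 3 introduces a gadget that extracts one digit of the parameter. Section 4 uses it to turn an oracle into a satisfiability algorithm, and Section 5 analyzes that algorithm.

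## 2 Previous works

The parametric approach studies the auxiliary problem

$$
(\mathbf{FAP}(\lambda)):\quad \text{minimize}\quad c(X)-\lambda d(X)\quad\text{over all assignments } X .
$$

Let $z(\lambda)$ be its optimal value. The following facts are standard.

**Observation**

(1) *The optimal ratio is at most $\lambda$ if and only if $z(\lambda)\le0$.*

(2) *The function $z$ is concave, piecewise linear and strictly decreasing. Its slopes are integers, so it has fewer than $nD$ breakpoints.*

Binary search solves **FAP** with $O(\log(nCD))$ linear problems. The algorithm of [20] runs in $O(\sqrt n\,m\log D\log(nCD))$ time. For polynomially bounded weights, the flow algorithm of Chen et al. [5] solves each linear problem, and hence **FAP**, in $m^{1+o(1)}$ time. The method of Eisner and Severance [8] finds all $B$ breakpoints of $z$ by solving $O(B+1)$ linear problems. This accounts for the last two rows of the table.

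The first two rows are elementary. The second is the usual approximation of a concave function by tangents (see Rote [18]).

**Lemma 1** *There is a sensitivity oracle with preprocessing time $\tilde O(n^{O(1)}D)$. For $0<\eta\le1$ there is an $\eta$-oracle with preprocessing time $\tilde O(n^{O(1)}\eta^{-1/2})$. Both answer a query in $\tilde O(1)$ time.*

**Proof.** For each edge $e$, store the best ratio of an assignment avoiding $e$. It remains to treat the assignments containing $e$, if there are any.

For exact answers, store the pieces of $z_e(\lambda)=\min_{X\ni e}\{c(X\setminus e)-\lambda d(X)\}$. There are at most $nD$ of them. A query finds the root of $z_e(\lambda)+c'$ by binary search.

For approximate answers, put $r_X(u)=(c(X\setminus e)+u)/d(X)$ and $F(u)=\min_{X\ni e}r_X(u)$. Start with $u_1=1$. Let $X_i$ attain $F(u_i)$, and let $u_{i+1}$ be the least integer in $(u_i,C]$ at which $r_{X_i}>(1+\eta)F$. Stop if there is none. Since $F$ is concave, binary search finds $u_{i+1}$. A query uses $X_i$ for the last $u_i\le c'$.

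Write $d_i=d(X_i)$ and $\rho=\sqrt\eta$. Comparing the two assignments at $u_i$ and $u_{i+1}$ gives $d_i<d_{i+1}$ and

$$
r_{X_i}(u_{i+1})\le F(u_{i+1})+(u_{i+1}-u_i)\left(\frac1{d_i}-\frac1{d_{i+1}}\right).
$$

If both $u_{i+1}\le(1+\rho)u_i$ and $d_{i+1}\le(1+\rho)d_i$ held, the last term would be at most $\rho^2u_{i+1}/d_{i+1}\le\eta F(u_{i+1})$. This contradicts the choice of $u_{i+1}$. Hence $u_id_i$ grows by a factor of at least $1+\rho$ in every step, and there are $O(\eta^{-1/2}\log(nCD))$ steps. //

Sensitivity analysis is a classical subject, both for fractional programs [3] and for linear assignments (see [16]). Three lines of earlier work are close to ours.

The first concerns the number of breakpoints. Parametric shortest paths have at most $n^{O(\log n)}$ breakpoints, by Gusfield [11], and can have $n^{\Omega(\log n)}$, by Carstensen [4]. The lower bound was reworked by Mulmuley and Shah [17] and extended to planar graphs by Gajjar and Radhakrishnan [9]. Preprocessing for parametric path queries is considered in [10]. A large number of breakpoints rules out listing the pieces of $z$. It does not rule out a compact implicit representation, or a fast update from one piece to the next.

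Our gadget takes from these constructions the idea of shifting a path among parallel lanes at a quadratic cost. We add a way to make the resulting graph evaluate an arbitrary branching program on the digits of $\lambda$. The graph is hardly larger than the program, and its slopes are hardly larger than the number of inputs. These two economies make the bounds tight.

The second line is the theory of conditional lower bounds for dynamic and sensitivity problems [2, 12, 19]. From [2, 22] we borrow an unbalanced split of the variables, which absorbs any polynomial preprocessing time. The known lower bounds for linear matching and path problems cannot yield our result, because a single changed weight is easy for linear assignment.

The third line, due to Abboud, Hansen, Vassilevska Williams and Williams [1], bases hardness on branching programs instead of CNF formulas. We do the same. Theorem 6 therefore also holds under their versions of SETH, which are weaker assumptions.

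## 3 Basic ideas

A query passes only one number to the instance. We use that number to steer $\lambda$, and we let the graph decode the digits of $\lambda$. It is convenient to work with shortest paths first.

Fix integers $W\ge2$ and $t\ge1$, and put $R=4W$. An *input* is a vector $x=(x_0,\dots,x_{t-1})\in\{0,\dots,W-1\}^t$. Define

$$
y_\ell(x)=\sum_{i<\ell}x_iR^i\quad(0\le \ell\le t),\qquad \lambda(x)=y_t(x).
$$

Since $(W-1)/(R-1)<1/4$, we have $0\le y_\ell(x)\le R^\ell/4$.

A *layered graph* has vertex levels $V_0,\dots,V_L$. The first and last levels consist of a source and a sink, which are joined by at least one path. The arcs from $V_{h-1}$ to $V_h$ form the $h$-th *layer*, and there are no other arcs. Each layer is of one of three types.

- In a *constant* layer, each arc $e$ has an integer cost $a_e$.
- In a *linear* layer, no two arcs share an endpoint, and arc $e$ costs $b_ey$. Here $b_e$ is an integer and $y$ is a parameter common to all layers.
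- In a *test of digit $i$*, no two arcs share an endpoint, and arc $e$ costs $T_e(x_i)$. Here $T_e$ is a table of $W$ integers.

Let $\operatorname{len}(H;y,x)$ be the shortest source–sink distance in a layered graph $H$. We say that $H$ is at *stage $\ell$ with bound $\beta$*, where $\beta$ is a positive integer, if the following hold:

- $H$ tests only digits $i\ge\ell$;
- all slopes satisfy $|b_e|\le\beta$;
- all constants and table entries have absolute value at most $\beta R^\ell$.

Our aim is to pass from stage $\ell$ to stage $\ell+1$, so that digit $\ell$ is read from the parameter.

Let $H$ be at stage $\ell<t$ with bound $\beta$, and let it have $L$ layers. For an input $x$, write

$$
q=R^\ell,\qquad y=y_\ell(x),\qquad \xi=x_\ell,\qquad y'=y+q\xi=y_{\ell+1}(x),\qquad \Lambda=10L\beta .
$$

Call a layer *active* if it is linear or tests digit $\ell$. Every arc of an active layer costs $T_e(\xi)+b_ey$, where $T_e=0$ or $b_e=0$ according to the type.

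Divide each active layer into blocks of $W$ arcs, the last block possibly being smaller. Consider a block of arcs $(u_r,v_r)$, $0\le r<\sigma$, with tables $T_r$ and slopes $b_r$. Replace it by the following *gadget* of five layers. Its new vertices are $u'_r,v'_r$ for $0\le r<\sigma$ and $o_p,o'_p$ for $0\le p\le\sigma+W-2$. Its parameter is $y'$.

| Arc | Cost | Type |
|---|---|---|
| $u_r\to u'_r$ | $(b_r+2\Lambda r)\,y'$ | linear |
| $u'_r\to o_{r+j}$, for $0\le j<W$ | $\Lambda qj^2-b_rqj+T_r(j)$ | constant |
| $o_p\to o'_p$ | $-4\Lambda p\,y'$ | linear |
| $o'_{r+j}\to v'_r$, for $0\le j<W$ | $\Lambda qj^2$ | constant |
| $v'_r\to v_r$ | $2\Lambda r\,y'$ | linear |

The coefficients in this table do not depend on $x$. A passage through the gadget starts at some $u_r$, moves up by $j$ lanes, moves down by $j'$ lanes, and ends at $v_{r+j-j'}$. We regard $j$ and $j'$ as two guesses of $\xi$. Put $\varphi(j)=qj^2-2jy'$.

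**Lemma 2** *A passage from $u_r$ with $j=j'=\xi$ ends at $v_r$ and costs exactly $T_r(\xi)+b_ry+2\Lambda\varphi(\xi)$. Every passage from $u_r$ costs at least*

$$
T_r(j)+b_ry+2\Lambda\varphi(\xi)+\left(\frac\Lambda2-\beta\right)q\,\bigl(|j-\xi|+|j'-\xi|\bigr).
$$

**Proof.** Put $p=r+j$ and $r'=p-j'$. The three linear arcs together cost

$$
b_ry'+2\Lambda(r-2p+r')y'=b_ry'-2\Lambda(j+j')y'.
$$

Adding the two constant arcs, we find that the passage costs

$$
T_r(j)+b_ry+b_rq(\xi-j)+\Lambda\bigl(\varphi(j)+\varphi(j')\bigr).
$$

This proves the first assertion. Since $0\le y\le q/4$ and $j-\xi$ is an integer,

$$
\varphi(j)-\varphi(\xi)=q(j-\xi)^2-2(j-\xi)y\ge\frac q2\,|j-\xi| .
$$

The same holds for $j'$. Together with $|b_r|\le\beta$, this proves the second assertion. //

Let $H'$ be the graph obtained by replacing all blocks of all active layers. We call it the *fold* of $H$.

**Lemma 3** *Let $H$ have $h$ active layers. Then $H'$ is at stage $\ell+1$ with bound $8\Lambda W=80LW\beta$, and for every input $x$,*

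$$
\operatorname{len}(H';y_{\ell+1}(x),x)=\operatorname{len}(H;y_\ell(x),x)+2\Lambda h\,\varphi(x_\ell).
$$

*The graph $H'$ has at most $5L$ layers. If all levels of $H$ have at most $S$ vertices, where $S\ge W$, then all levels of $H'$ have at most $3S$ vertices and every new layer has at most $3SW$ arcs.*

**Proof.** Every source–sink path of $H'$ passes through exactly $h$ gadgets. Call its cost minus $2\Lambda h\varphi(\xi)$ its *net cost*. Call the path *honest* if $j=j'=\xi$ in all of its gadgets.

By Lemma 2, honest paths correspond bijectively to the source–sink paths of $H$, and their net costs are the costs in $H$. These costs are at most $2\beta qL$.

Now take a path that is not honest. Each inactive layer contributes at least $-\beta q$, and each gadget has $T_r(j)+b_ry\ge-2\beta q$. At least one guess is wrong. By Lemma 2, the net cost is at least

$$
-2\beta qL+(\Lambda/2-\beta)q=(3L-1)\beta q\ge2\beta qL .
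$$

Thus an honest path is shortest, which proves the formula.

No test of digit $\ell$ remains, and no two arcs of a new linear layer share an endpoint. The new slopes have absolute value at most $\max\{\beta+2\Lambda W,\ 8\Lambda W\}=8\Lambda W$. The new constants have absolute value at most

$$
\Lambda qW^2+\beta qW+\beta q\le 3\Lambda qW^2\le 8\Lambda W\cdot R^{\ell+1}.
$$

The old constants and tables also satisfy the new bound.

Finally, an active layer has at most $S$ arcs and at most $\lceil S/W\rceil$ blocks. It therefore gives rise to at most $2S+W\le3S$ vertices $o_p$, and its other new levels are no larger. Each new constant layer has at most $SW$ arcs, and each new linear layer at most $3S$. //

One fold absorbs a digit with $W$ values, but multiplies the number of vertices only by a constant.

## 4 Algorithm

In this section we decide satisfiability with the help of a sensitivity oracle.

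A (nondeterministic) *branching program* $P$ of size $s$ is an acyclic directed multigraph with a source, a sink and $s$ arcs. Each arc is labelled by a literal, and every vertex lies on a source–sink path. A truth assignment *satisfies* $P$ if all literals on some source–sink path are true. A formula over AND, OR and NOT with $s$ leaves gives such a program of size $s$: move the negations to the leaves, and read AND as series composition and OR as parallel composition.

Let $W=2^w$, let $g\ge1$ be an integer, and suppose that $P$ has $(g+t)w$ variables. We call $gw$ of them *inner* and the rest *outer*. We group the outer variables into $t$ digits of $w$ bits, so that an input $x$ is a truth assignment to them.

**Lemma 4** *Put $L=3s+2$ and $S=(s+2)W^g$. There is a layered graph $H_0$ at stage 0 with bound 1, having $L$ layers, at most $S$ vertices per level and at most $S$ arcs per layer, with the following property. The value $v(x)=\operatorname{len}(H_0;0,x)$ is an integer between $0$ and $s$, and it is $0$ if and only if $x$ extends to a truth assignment satisfying $P$.*

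**Proof.** Order the arcs of $P$ so that their tails appear in topological order. Fix a truth assignment to the inner variables.

For each arc $(u,u')$ in turn, build three layers. Every level contains a copy of each of the at most $s+1$ vertices of $P$, and consecutive copies of a vertex are joined at cost 0. The two middle levels each contain one extra vertex. These form a detour of three arcs from $u$ to $u'$. The middle arc of the detour costs 1 if the literal of $(u,u')$ is false, and all other costs are 0. The middle layer is a test if the variable of that literal is outer, and is constant otherwise.

The paths from the first copy of the source of $P$ to the last copy of its sink correspond to the source–sink paths of $P$. The cost of such a path is its number of false literals. Place the $W^g$ graphs for all inner truth assignments side by side, and attach a common source and sink at cost 0. //

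Let $H_{\ell+1}$ be the fold of $H_\ell$ for $\ell=0,\dots,t-1$. Write $\Lambda_\ell$ and $h_\ell$ for the values of $\Lambda$ and $h$ in this fold. By Lemma 3, the graph $H_t$ has no tests, at most $5^tL$ layers, at most $3^tS$ vertices per level and at most $3^tSW$ arcs per layer. It is at stage $t$ with a bound

$$
\beta\le(80\cdot5^tLW)^t. \tag{1}
$$

Write the cost of each of its arcs as $a_e+b_e\lambda$, where one of the two coefficients is 0.

We turn $H_t$ into an assignment problem in the usual way. Take a row for each vertex except the sink, and a column for each vertex except the source. Each arc $(u,u')$ gives an edge from row $u$ to column $u'$. Each vertex other than the source and sink gives an edge from its row to its column, with $a_e=b_e=0$. As $H_t$ is acyclic, the assignments correspond to its source–sink paths.

Next, double the number of edges by adding isolated edges with $a_e=b_e=0$. Then $m\le2n$. Let $e_0$ be one of the added edges; it belongs to every assignment. With $n$ denoting the final number of rows, define

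$$
c_e=a_e,\qquad d_e=2\beta-b_e,
$$

$$
\kappa(x)=\sum_{\ell=0}^{t-1}2\Lambda_\ell h_\ell\bigl(R^\ell x_\ell^2-2x_\ell\,y_{\ell+1}(x)\bigr)-2n\beta\lambda(x).
$$

**Lemma 5** *This instance has the following properties.*

(1) $\max\{s,W^g\}\le n\le m\le4\cdot15^tLSW$.

(2) $\beta\le d_e\le3\beta$, $\ |c_e|\le\beta R^t$, *and* $|\kappa(x)|\le3n\beta R^t$ *for all $x$.*

(3) $z(\lambda(x))=v(x)+\kappa(x)$ *for all $x$.*

(4) *The function $z$ has at most $2\cdot5^tL\beta$ breakpoints.*

(5) *Let $c_{e_0}$ be changed to $-\kappa(x)$. If $v(x)=0$, the optimal ratio is at most $\lambda(x)$. Otherwise it is at least $\lambda(x)+1/(3n\beta)$.*

**Proof.** Part (1) follows by counting the arcs and vertices of $H_t$.

Every assignment has $n$ edges. Hence $z(\lambda)$ equals the shortest distance in $H_t$ at parameter $\lambda$, minus $2n\beta\lambda$. Applying Lemma 3 $t$ times gives (3).

The bounds on the weights in (2) hold because $H_t$ is at stage $t$ with bound $\beta$. Since $0\le\lambda(x)\le R^t/4$, they give $|z(\lambda(x))|\le2n\beta R^t$. The bound on $\kappa(x)$ now follows from (3) and $v(x)\le s\le n$.

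The slope of a path in $H_t$ is an integer of absolute value at most $5^tL\beta$. This proves (4).

After the change in (5), the optimal value of **FAP**$(\lambda(x))$ is $v(x)$. If $v(x)=0$, apply the Observation. Otherwise every assignment satisfies $c(X)-\lambda(x)d(X)\ge1$ and $d(X)\le3n\beta$. //

We set $C=3n\beta R^t$ and $D=3\beta+1$. The resulting algorithm is as follows.

**Algorithm**

```
begin
  build H_0 from the branching program P;
  for l := 0 to t-1 do H_{l+1} := the fold of H_l;
  build the instance of FAP from H_t and preprocess it;
  for each input x do
  begin
    query the optimal ratio with c_{e_0} = -kappa(x);      (*)
    if this ratio is at most lambda(x)
      then output "satisfiable" and stop
  end;
  output "unsatisfiable"
end.
```

Lemmas 4 and 5 show that its answer is correct. All queries change the same edge, and none depends on an earlier answer.

## 5 Analysis of the algorithm

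We work on a random access machine on which arithmetic takes time polynomial in the length of the operands. By Lemma 3, the instance is built in time $15^tLSW$ times a polynomial in $t$ and $\log(nCD)$. Each pair $\lambda(x),\kappa(x)$ takes $O(t)$ arithmetic operations. It remains to choose $g$ and $t$.

**Theorem 6** *Let $K\ge1$ and $0<\varepsilon<1/2$. Suppose that one of the following exists for the instances with $m\le2n$, possibly randomized with error probability at most $1/3$ per answer.*

(a) *A sensitivity oracle with preprocessing time $\tilde O(n^KD^{1-\varepsilon})$ and query time $\tilde O(m^{1-\varepsilon})$.*

(b) *For every $0<\eta\le1$, given as part of the input, an $\eta$-oracle with preprocessing time $\tilde O(n^K\eta^{-1/2+\varepsilon})$ and query time $\tilde O(m^{1-\varepsilon})$.*

(c) *An algorithm that lists the $B$ breakpoints and the linear pieces of $z$ in $\tilde O(n^K+Bm^{1-\varepsilon})$ time.*

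(d) *An algorithm that, given a vertex, computes for each edge at that vertex the best ratio of an assignment containing the edge, in total time $\tilde O(m^{2-\varepsilon})$.*

*Then, for some $\delta>0$, satisfiability of branching programs with $N$ variables and size $s$ can be decided with bounded error in $2^{(1-\delta)N}(sN)^{O(1)}$ time. In particular, SETH is false.*

*The query times may be amortized. The proof uses only instances in which $C$, $D$ and $1/\eta$ are bounded by a polynomial in $n$ whose degree depends only on $K$ and $\varepsilon$.*

**Proof.** Choose an integer $g$ with $\varepsilon(g+1)\ge2$. In cases (a)–(c), choose an integer $t$ with $\varepsilon t\ge(K+1)(g+1)$. In case (d), put $t=g+1$. By adding fewer than $g+t$ unused variables, we may assume that $N=(g+t)w$. Put $W=2^w$.

Let $O^*$ hide factors polynomial in $s$ and $N$ whose degree depends only on $K$ and $\varepsilon$. Inequality (1) and Lemma 5 give

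$$
n,\,m=O^*(W^{g+1}),\qquad \beta,\,D,\,B,\,R^t=O^*(W^t).
$$

Since $n\ge\max\{s,W^g\}$, the weights are polynomially bounded in $n$. We show that each case takes $O^*(W^{t+g-1})$ time. This is $O^*(2^{(1-\delta)N})$ with $\delta=1/(g+t)$. Building the instance and computing all $\kappa(x)$ fit within this bound.

(a) The preprocessing takes $O^*(W^{K(g+1)+(1-\varepsilon)t})=O^*(W^t)$ time. The $W^t$ queries at the line marked $(*)$ take

$$
O^*\bigl(W^{t+(1-\varepsilon)(g+1)}\bigr)=O^*(W^{t+g-1})
$$

time in total.

(b) Put $\lambda_0=4nR^t$. Add $\lambda_0d_e$ to every weight $c_e$, including the weights sent in queries, and increase $C$ to $15n\beta R^t$. By Lemma 5(2), all weights become positive. Every ratio increases by exactly $\lambda_0$.

Take $\eta=1/(16n^2\beta R^t)$. Since $\lambda(x)+\lambda_0\le5nR^t$, we have

$$
(1+\eta)(\lambda(x)+\lambda_0)<\lambda(x)+\lambda_0+\frac1{3n\beta}.
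$$

Hence an approximate answer distinguishes the two cases of Lemma 5(5). Moreover $1/\eta=O^*(W^{2(g+1)+2t})$, so the preprocessing takes

$$
O^*\bigl(W^{(K+1)(g+1)+(1-2\varepsilon)t}\bigr)=O^*(W^t)
$$

time. The queries are counted as in (a).

(c) Listing the pieces takes $O^*(W^{K(g+1)}+W^{t+(1-\varepsilon)(g+1)})=O^*(W^{t+g-1})$ time. We sort them, evaluate $z(\lambda(x))$ for every $x$ by binary search, and recover $v(x)$ from Lemma 5(3).

(d) Before adding the isolated edges, add a separate component with rows $i_*$ and $i_x$ and columns $j_*$ and $j_x$, where $x$ ranges over all inputs. Its edges are $(i_*,j_x)$, $(i_x,j_x)$ and $(i_x,j_*)$, all with $d_e=2\beta$. The edge $(i_*,j_x)$ has $c_e=-\kappa(x)$, computed with the final value of $n$. The other edges of the component have $c_e=0$.

The choice of $(i_*,j_x)$ determines the assignment on this component, and has the same effect as the query for $x$. Thus the answers for the edges at $i_*$ are the answers to all the queries. As $t=g+1$, we still have $m=O^*(W^{g+1})$. The time is

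$$
O^*\bigl(W^{(2-\varepsilon)(g+1)}\bigr)=O^*(W^{2g})=O^*(W^{t+g-1}).
$$

If the assumed procedure is randomized, we run it $O(N)$ times independently, including the preprocessing, and take a majority vote for each $x$. Finally, a $k$-CNF formula without repeated clauses gives a program of size $O(N^k)$, and $\delta$ does not depend on $k$. This contradicts SETH. //

So far the instance has depended on the formula, which is why the preprocessing time had to be counted. We can avoid this by sending the formula as part of the query.

We use the sparsification lemma [14]. It states that for all $k$ and $\delta'>0$ there is an integer $M$ with the following property. A $k$-CNF formula in $N$ variables can be written, in $2^{\delta'N}N^{O(1)}$ time, as a disjunction of at most $2^{\delta'N}$ $k$-CNF formulas in the same variables, each with at most $MN$ clauses.

**Theorem 7** *Let $K\ge1$ and $0<\varepsilon<1$. Suppose that a deterministic sensitivity oracle for the instances with $m\le2n$ stores $\tilde O(n^K)$ bits and has query time $\tilde O(m^{1-\varepsilon})$. Its preprocessing time may be arbitrary. Then there is a $\delta>0$ such that, for every $k$, $k$-SAT can be decided in $O(2^{(1-\delta)N})$ time with $O(2^{N/2})$ bits of advice that depend only on $N$ and $k$.*

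**Proof.** Choose $g$ with $\varepsilon(g+1)\ge2$. Put $\alpha=1/(4K(g+1))$ and $w=\lfloor\alpha N\rfloor$. Apply the sparsification lemma with $\delta'=\alpha/2$.

After disposing of trivial formulas and repeating literals and clauses, each resulting formula has exactly $MN$ clauses of $k$ literals. It is therefore described by $O(N\log N)$ bits, namely the binary name of the literal in each position.

There is a single branching program $P$ of size $N^{O(1)}$ that evaluates all these formulas. Its variables are the $N$ formula variables and the description bits. It is a series composition over the clauses. For one clause, it is a parallel composition over the $k$ positions and the $2N$ possible literals. Each branch checks that the description names this literal in this position, and that the literal is true.

Let $gw$ of the formula variables be inner. All other variables, padded if necessary, form $t=O(\log N)$ digits. Then $15^t=N^{O(1)}$, and Lemma 5 gives an instance with $m\le W^{g+1}N^{O(1)}$. By (1), its weights have $O(N\log N)$ bits. This instance depends only on $N$ and $k$.

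The advice consists of its stored oracle and the numbers needed to compute $\kappa$. It has at most $2^{N/4}N^{O(1)}$ bits. We make one query for each sparse formula and each truth assignment to the $N-gw$ outer formula variables. The total time is

$$
2^{\alpha N/2}\cdot2^{N-gw}\cdot W^{g-1}N^{O(1)}\le2^{(1-\alpha/2)N}N^{O(1)}.
$$

Any $\delta<\alpha/2$ will do. //

Lastly, we let the number of digits grow faster. We use a theorem of Williams [21] in the following form. Suppose that, for every polynomial size bound, satisfiability of formulas with $N$ variables can be decided deterministically in $2^N/N^{\omega(1)}$ time. Then NEXP is not contained in non-uniform $\mathrm{NC}^1$.

**Theorem 8** *Let $0<\varepsilon<1$. Suppose that a deterministic sensitivity oracle for the instances with $m\le2n$ has preprocessing time $\tilde O(n^{o(\log n)})$ and query time $\tilde O(m^{1-\varepsilon})$. Then satisfiability of polynomial-size branching programs can be decided deterministically in $2^{N-3\sqrt N}N^{O(1)}$ time. Consequently NEXP is not contained in non-uniform $\mathrm{NC}^1$.*

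**Proof.** Choose $g\ge1$ with $\varepsilon(g+2)\ge4$. For large $N$, put $w=\lceil3\sqrt N\rceil$ and $t=\lceil N/w\rceil-g$. Add unused variables so that there are $(g+t)w<N+w$ in all.

We have $t\le\sqrt N/3$, and so $15^t\le W^{1/2}$. Lemma 5 then gives $W^g\le n\le m\le W^{g+2}$ for large $N$. Hence $\log n=\Theta(\sqrt N)$. By (1), the weights have $O(N)=O(\log^2n)$ bits.

Construction and preprocessing take $2^{o(N)}$ time. The queries take

$$
W^{t+(1-\varepsilon)(g+2)}N^{O(1)}\le W^{t+g-2}N^{O(1)}\le2^{N-w}N^{O(1)}
$$

time. The last assertion follows from Williams's theorem. //

## 6 Conclusion

Solving one fractional assignment problem costs about as much as solving a linear one. We have shown that, under SETH, this equivalence ends as soon as a single weight may change. On sparse graphs, the worst-case query time cannot be improved by a polynomial factor unless the preprocessing is essentially linear in $D$. In the same sense, reusing information between parameter values, as in [20], cannot save a polynomial factor per breakpoint.

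Our instances are shortest path problems in acyclic graphs, and the algorithm needs only the distances in $H_t$ at the points $\lambda(x)$. Theorems 6(a), 6(c), 7 and 8 therefore hold also for parametric shortest paths, with a value of $\lambda$ as the query and with $D$ bounding the slopes. For that problem, Gusfield's bound [11] shows that $n^{O(\log n)}$ preprocessing gives $\tilde O(1)$ query time, so the threshold in Theorem 8 is the right one. We leave open whether this much preprocessing suffices for assignments, and what the best query time is on dense graphs.
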